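# A Polynomial Round Lower Bound for Two-Party Submodular Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the adaptivity lower bounds for submodular minimization survive when an algorithm can do more than evaluate the function. Balkanski and Singer [BS20] proved that $\Omega(\log n/\log\log n)$ rounds of polynomially many value queries are necessary. For polynomially bounded integer functions, this was raised to $\Omega((n/\log n)^{1/3})$ in [CCK21]. The hard functions in both papers have short descriptions, so a single linear measurement identifies them.

We prove the $\Omega((n/\log n)^{1/3})$ bound for arbitrary two-party protocols with polynomial-length messages. Two computationally unbounded parties hold polynomially bounded integer submodular functions $f$ and $g$. They must minimize $f(S)+g(S)+\lambda|S|^2$, where $\lambda$ is public and the whole objective is promised to be submodular. The same bound follows for rounds of linear measurements of polynomial bit length, and for passes over a stream of additive updates to the function. Without the term $\lambda|S|^2$ we prove a weaker bound of $\Omega(\log n)$ rounds, which holds even for messages of $2^{n^{1/4}}$ bits.

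# 1 Introduction

This paper concerns the amount of interaction needed to minimize a submodular function on $n$ elements. Polynomially many function evaluations suffice [GLS81], and they can be arranged in $O(n\log n)$ parallel rounds [Jia21]. Balkanski and Singer [BS20] showed that no constant number of rounds is enough. Their functions depend on a hidden partition of the ground set, in which each part *masks* the later ones until it has been learned.

Masking is a statement about function values: a fixed query is unlikely to land where the later parts matter. It says nothing about an algorithm that can average over all sets, compute a checksum of the function, or inspect a summand in full. We show that polynomially many rounds are still needed with these abilities.

## 1.1 Close relatives: value queries and communication

For value queries, Chakrabarty, Chen, and Khanna [CCK21] proved a bound of $\Omega((n/\log n)^{1/3})$ rounds for integer functions with values in $[-n,n]$. Chakrabarty, Graur, Jiang, and Sidford [CGJS22] obtained $\Omega(n/\log n)$ with exponentially large values.

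Each of the hard families $\mathcal F$ in [BS20, CCK21, CGJS22] has $2^{\mathrm{poly}(n)}$ members. Choose independent weights $w_S$ uniformly from $\{1,\dots,|\mathcal F|^2\}$. With probability at least $1/2$, the number $\sum_S w_SF(S)$ is different for all $F\in\mathcal F$. These families are therefore solved by one linear measurement.

Assadi, Chen, and Khanna [ACK19] used communication complexity to show that $r$-round algorithms need $\tilde\Omega(n^2/r^5)$ queries. Their instances are graphs, which fit in one polynomial-length message. Neither line of work gives a round lower bound against arbitrary messages of polynomial length.

## 1.2 Main result: a round lower bound for arbitrary protocols

In the **shared minimization problem**, Alice and Bob hold integer-valued submodular functions $f$ and $g$, bounded in absolute value by $n^{17}$. They are promised that

$$F(S)=f(S)+g(S)+\lambda|S|^2,\qquad \lambda=2n^{14},$$

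is submodular and has values in $[0,n^{10}]$. Their goal is to minimize $F$. They can simulate any value-query algorithm, so polynomial communication suffices. We have not optimized the exponents in this definition.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds. Let $Q=n^d$, where $d\ge1$ may depend on $n$, and let*

$$1\le r\le c\left(\frac{n}{d^4\log n}\right)^{1/3}.$$

*No randomized $r$-round protocol with $Q$-bit messages finds a minimizer, or the minimum value, in the shared minimization problem with probability at least $2/3$ on every valid input. This remains true if a multiplicative error of $3/2$ is allowed.*

For each fixed $d$, this has the same order as the value-query bound of [CCK21]. The range of the functions does not depend on $d$. The bound remains polynomial for $Q=2^{n^\delta}$ with any fixed $\delta<1/4$.

**Corollary 1.** *Fix $d\ge1$. Minimizing a submodular $F:2^N\to\{0,\dots,n^{10}\}$ with probability $2/3$ requires $\Omega((n/\log n)^{1/3})$*

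1. *rounds, if each round makes $n^d$ measurements $\sum_Sw_SF(S)$ with $n^d$-bit integer coefficients;*
2. *passes, for an algorithm with $n^d$ bits of memory that reads signed additive updates to the table of $F$, where only the final table is promised to be submodular.*

After clearing denominators, the first model includes exact Shapley values and Fourier coefficients. It also includes exact values and derivatives of the multilinear extension at rational points of polynomial bit length.

The proof of Theorem 1 needs the public term $\lambda|S|^2$. For the plain sum, our bound is logarithmic in the range.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $Q\ge n$, $M\ge\log^4Q$, and $1\le r\le c\min\{\log M,\ n/\log Q\}$. No randomized $r$-round protocol with $Q$-bit messages finds a minimizer, or the minimum value, of $f+g$ with probability at least $2/3$ for all integer-valued submodular $f,g$ with $|f|,|g|\le M$.*

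Taking $M=n$ gives $\Omega(\log n)$ rounds against messages of $2^{n^{1/4}}$ bits. A logarithmic bound for two-party matroid intersection follows (Corollary 2). We do not settle whether the plain sum needs polynomially many rounds when $M=\mathrm{poly}(n)$.

## 1.3 Organization of the paper

Sections 1.4 to 1.6 give related work, definitions, and an outline of the proof. Section 2 constructs a chain of submodular terms and, as a warm-up, analyzes it against value queries. Section 3 proves Theorem 1 and Corollary 1. Section 4 proves Theorem 2.

## 1.4 Further related work

Our chain follows the layered framework of [BS20, CCK21]. Hiding a bipartition inside a flat band is due to Feige, Mirrokni, and Vondrák [FMV11]. Li, Liu, and Vondrák [LLV20] joined consecutive layers by thresholded quadratics in lower bounds for maximization. Dobzinski and Vondrák [DV13] proved communication lower bounds for submodular welfare maximization.

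Hiding one large coordinate in the difference of two vectors is the Gap-$\ell_\infty$ problem [SS02, BJKS04]. Making each pointer of a chase the answer to a communication problem is the idea of hidden-pointer chasing [ACK19]. Lemma 4 is the standard Gaussian level-one inequality, and similar bounds on the Fisher information of a message appear in [BHÖ20]. Section 4 combines pointer chasing [NW93] with geometrically decreasing scales, as in [BS20], and a correction term in the spirit of [CGJS22].

## 1.5 Preliminaries

**Submodularity.** Let $|N|=n$. A *second difference* of $F:2^N\to\mathbb R$ is a quantity

$$F(S\cup\{e,e'\})-F(S\cup\{e\})-F(S\cup\{e'\})+F(S)$$

with distinct $e,e'\notin S$. The function is submodular exactly when all its second differences are nonpositive. Every second difference of $|S|^2$ equals $2$. We write $t_+=\max(t,0)$.

**Protocols.** In each round, Alice and Bob simultaneously send $Q$ bits. Each message may depend on the sender's input, the earlier rounds, and shared randomness. The output is determined by the transcript and the shared randomness.

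## 1.6 Technical overview

We start with a public function and subtract $R$ terms, called links, which form a hidden path through a large public dictionary. The minimum is small if the path is complete and large if its end is missing. At any set $S$, at most $2n^2$ links of the entire dictionary are nonzero.

This sparsity lets us add noise to the coefficient of every link while barely changing the function. We then write the coefficient vector as a difference $X-Y$ and give one vector to each party. Both vectors contain the same large random offset.

The main step is to show that a protocol cannot skip ahead on the path. Under Gaussian noise, the likelihood of a short transcript is sensitive to few coordinates. We would like to conclude that it is insensitive to a late link. However, that link is correlated with the preceding links, which are also present in the input. We handle this by moving the means of both inputs until their difference involves only much earlier links. Moving Alice's mean in round $t$ requires control of Bob's likelihood only through round $t-1$, which gives an induction. Stopping at the first large change in likelihood makes the errors add over the rounds instead of multiplying.

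# 2 Warm-up: Value Queries

## 2.1 The construction

Fix $Q=n^d\ge n$ and an integer $m\ge3$. Set $k=26+\lceil d\rceil$ and $R=mk$, so that $n^k\ge n^{26}Q$. Throughout Sections 2 and 3 we assume

$$n\ge2^{17}R^3\ln(8n^k).\tag{1}$$

Let $b=2\lfloor n/(2R+2)\rfloor$ and $\tau=\lfloor b/(32R)\rfloor$. By (1), we have $b\ge n/(2R)$ and $\tau\ge b/(64R)$, and hence

$$\tau^2\ge16b\ln(8n^k).\tag{2}$$

Fix disjoint public layers $V_0,\dots,V_R\subseteq N$, each of size $b$. For a set $S$, let $x_j\in\{\pm1\}^b$ be its sign vector on $V_j$, with $+1$ for membership. Let $s_j$ be the sum of the entries of $x_j$.

A *word* is an element of $[n]^k$. We encode words by sign vectors, and call a sign vector *balanced* if its entries sum to zero.

**Lemma 1.** *There are balanced vectors $\sigma_v\in\{\pm1\}^b$, one for each word $v$, such that every $x\in\{\pm1\}^b$ satisfies $|\langle\sigma_v,x\rangle|>\tau/2$ for fewer than $b$ words.*

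*Proof.* Take $\sigma_v=(\rho_v,-\rho_v)$ with independent uniform $\rho_v\in\{\pm1\}^{b/2}$. For fixed $x$ and $v$, Hoeffding's inequality and (2) give

$$\Pr\big[|\langle\sigma_v,x\rangle|>\tau/2\big]\le2e^{-\tau^2/(16b)}\le\frac1{4n^k}.$$

The probability that this happens for at least $b$ words is at most $4^{-b}$. A union bound over the $2^b$ choices of $x$ finishes the proof. □

**Links.** A *link* $u$ consists of a level $j\in[R]$ and a string in $[n]^{k+1}$. Its tail $v$ is the first $k$ symbols of the string, and its head $w$ is the last $k$. Define

$$D_u(S)=\psi\big(\langle\sigma_v,x_{j-1}\rangle+\langle\sigma_w,x_j\rangle\big),\qquad\psi(t)=\big((|t|-\tau)_+\big)^2.$$

This is an integer between $0$ and $4b^2\le n^2$. Let $U$ be the set of all links, and write $D_z=\sum_uz_uD_u$ for $z\in\mathbb R^U$.

If $D_u(S)\ne0$, then one of its two inner products exceeds $\tau/2$ in absolute value. At each level, a word is the tail of $n$ links and the head of $n$ links. By Lemma 1, at most $2bn$ links per level are nonzero at $S$, and at most $2n^2$ in total. Consequently,

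$$|D_z(S)|\le2n^4\|z\|_\infty\quad\text{for all }S\text{ and }z.\tag{3}$$

**Definition of the functions.** Draw $a_1,\dots,a_R$ independently and uniformly from $[n]$, and put $a_j=1$ for $j\le0$. Let $v_j=(a_{j-k+1},\dots,a_j)$. Let $u_j$ be the level-$j$ link with string $(a_{j-k},\dots,a_j)$, whose tail is $v_{j-1}$ and whose head is $v_j$. Define

$$G(S)=b\big(b-\langle\sigma_{v_0},x_0\rangle\big)+\sum_{j=1}^R\big(4b^2-(s_{j-1}+s_j)^2\big),\qquad F_i=G-\sum_{j\le ik}D_{u_j}$$

for $0\le i\le m$. The function $G$ is public and satisfies $G\le2n^2$.

*Block $i$* consists of the levels $(i-1)k+1,\dots,ik$, so $F_i$ uses the first $i$ blocks of the path. A path link in block $i$ involves only symbols with index greater than $(i-2)k$. This gives the following fact.

> **Block independence.** If $i\ge2$ and $j$ is in block $i$, then $u_j$ is uniform among the $n^{k+1}$ links of level $j$, and is independent of the path links in blocks $1,\dots,i-2$.

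## 2.2 The analysis of the construction

**The minimum detects whether the path is complete.**

**Lemma 2.** *Each $F_i$ is nonnegative. Moreover, $\min F_m\le b^2/8$ and $\min F_{m-1}\ge b^2/2$.*

*Proof.* Write $F_m=\sum_{j=0}^RT_j$, where $T_0$ is the first term of $G$ and

$$T_j=4b^2-(s_{j-1}+s_j)^2-D_{u_j}\qquad(j\ge1).$$

Put $\gamma_j=|\langle\sigma_{v_j},x_j\rangle|/b$. Since $\sigma_{v_j}$ is balanced, $|s_j\pm\langle\sigma_{v_j},x_j\rangle|\le b$, and so $|s_j|\le b(1-\gamma_j)$. With $y=\gamma_{j-1}+\gamma_j$, we obtain

$$T_0\ge b^2(1-\gamma_0),\qquad T_j\ge b^2\big(4-(2-y)^2-y^2\big)=2b^2y(2-y)\ge0.$$

Thus $F_i\ge F_m\ge0$. At a set with $x_j=\sigma_{v_j}$ for all $j$,

$$F_m=R\big(4b^2-(2b-\tau)^2\big)\le4Rb\tau\le b^2/8.$$

For the last claim, use $F_{m-1}\ge\sum_jT_j+D_{u_R}$ and consider three cases.

- If $\gamma_0\le1/2$, then $T_0\ge b^2/2$.
- If $\gamma_R>1/2$, then $T_R+D_{u_R}\ge4b^2-(3b/2)^2\ge b^2/2$.
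- Otherwise, some $j$ has $\gamma_{j-1}>1/2\ge\gamma_j$. For this $j$ we have $y\in[1/2,3/2]$, so $T_j\ge3b^2/2$. □

**The functions are submodular.**

**Lemma 3.** *Each $F_i$, including $F_0=G$, is submodular.*

*Proof.* The term $T_0$ has zero second differences. Adding an element of $V_{j-1}\cup V_j$ raises $s_{j-1}+s_j$ by $2$ and changes the argument of $\psi$ in $D_{u_j}$ by $\pm2$. For two such elements, the second difference of $-(s_{j-1}+s_j)^2$ is $-8$. That of $D_{u_j}$ is at most $8$ in absolute value, because $\psi'$ is $2$-Lipschitz. For any other pair, both are zero. Each level therefore contributes a submodular function, with or without its link. □

**A round of value queries reveals at most one block.** Consider a deterministic algorithm with $m-1$ rounds of $Q$ queries, and answer round $t$ using $F_t$. The queries of round $t$ then depend only on the first $t-1$ blocks. By block independence, a given query makes some path link beyond block $t$ nonzero with probability at most $2n^2/n^{k+1}$. Hence, except with probability $2mQn^{1-k}\le1/n$, all answers are correct for both $F_m$ and $F_{m-1}$. By Lemma 2, the algorithm cannot determine the minimum. For fixed $d$, condition (1) allows $m=\Theta((n/\log n)^{1/3})$, which recovers the round bound of [CCK21].

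# 3 Main Result

We now divide a noisy version of the chain between the two parties. We first prove indistinguishability, then the gap between the minima, and then submodularity.

## 3.1 The construction

Set

$$\nu=6n^5,\qquad h=n^2\nu,\qquad H=n^2h.$$

Let $y_i\in\mathbb R^U$ equal $h$ on the $k$ path links of block $i$ and zero elsewhere. Put $z_i=y_1+\dots+y_i$, with $z_0=0$.

Independently of the path and of each other, draw $W$ uniformly from $[0,H]^U$ and standard Gaussian vectors $\xi,\zeta\in\mathbb R^U$. For $\ell\in\{m-1,m\}$, **experiment $\ell$** gives Alice and Bob the vectors

$$X=W+z_\ell+\xi,\qquad Y=W+\zeta.$$

Each party rounds its coordinates down and clips them to $[-2H,2H]$, obtaining $\hat X$ and $\hat Y$. Their functions are

$$f(S)=hG(S)-D_{\hat X}(S)+\nu+2\nu|S|(n-|S|)-n^{14}|S|^2,$$

$$g(S)=D_{\hat Y}(S)-n^{14}|S|^2.$$

With $\eta=\hat X-\hat Y-z_\ell$, the objective is

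$$F(S)=hF_\ell(S)-D_\eta(S)+\nu+2\nu|S|(n-|S|).\tag{4}$$

## 3.2 Indistinguishability

**Lemma 4.** *Let $K\subseteq\mathbb R^U$ have positive measure, and let $p(\alpha)=\Pr[\alpha+\xi\in K]$. Then $p$ is smooth and positive, and $\|\nabla\ln p(\alpha)\|_2^2\le2\ln(1/p(\alpha))$ for every $\alpha$.*

*Proof.* The function $p$ is the convolution of an indicator with a Gaussian density, so it is smooth and positive. Differentiating the density gives $\nabla\ln p(\alpha)=\mu$, where $\mu=\mathbb E[\xi\mid\alpha+\xi\in K]$. By Jensen's inequality,

$$e^{\|\mu\|^2}\le\mathbb E\big[e^{\langle\mu,\xi\rangle}\mid\alpha+\xi\in K\big]\le e^{\|\mu\|^2/2}/p(\alpha).\qquad\square$$

**Lemma 5.** *For every deterministic protocol with $m-1$ rounds and $Q$-bit messages, the transcripts in experiments $m$ and $m-1$ are within total variation distance $3/n$.*

*Proof.* We work in experiment $m$. Given $W$ and the path $a$, the inputs are independent Gaussians with means $\alpha^*=W+z_m$ and $\beta^*=W$.

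**Likelihoods.** Fix a transcript. Let $A_t(\alpha)$ be the probability that Alice, on input $\alpha+\xi$, sends her first $t$ messages in this transcript when she receives Bob's messages in it. Define $B_t(\beta)$ in the same way for Bob, and put $A_0=B_0=1$. We discard transcripts of probability zero, so Lemma 4 applies to all these functions.

Let $\omega$ denote the first $t-1$ rounds together with Alice's $t$-th message. The functions $A_t$ and $B_{t-1}$ are determined by $\omega$. When the means are $\alpha$ and $\beta$, the probability of $\omega$ is $A_t(\alpha)B_{t-1}(\beta)$.

For $u\in U$, define

$$\Gamma_u(\alpha,\beta)=\sum_\omega A_t(\alpha)B_{t-1}(\beta)\,\big|\partial_u\ln A_t(\alpha)\big|.$$

By Cauchy–Schwarz, Lemma 4, and $B_{t-1}\le1$,

$$\sum_u\Gamma_u(\alpha,\beta)^2\le2\sum_\omega A_t(\alpha)B_{t-1}(\beta)\ln\frac1{A_t(\alpha)B_{t-1}(\beta)}\le4nQ.\tag{5}$$

The last sum is the entropy of a string of at most $2nQ$ bits. Note that (5) holds for every pair of means.

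**Segments.** For $2\le i\le m$, $\varepsilon\in\{0,1\}$, and $\theta\in[0,1]$, define

$$\beta_{i,\varepsilon}(\theta)=W+\varepsilon y_{i-1}+\theta y_i,\qquad\alpha_{i,\varepsilon}(\theta)=\beta_{i,\varepsilon}(\theta)+z_{i-2}.$$

Each label $(i,\varepsilon)$ names one segment for Alice and one for Bob. Both have direction $y_i$, and their offset involves only the first $i-2$ blocks. In round $t\ge1$ we use the labels

$$I^A_t=\{(i,1):i\ge t+1\}\cup\{(i,0):i\ge t+2\},$$

$$I^B_t=\{(i,0):i\ge t+1\}\cup\{(i,1):i\ge t+2\}.$$

For $t\ge2$, these satisfy

$$I^A_t\subseteq I^B_{t-1},\qquad I^B_t\subseteq I^A_{t-1}.\tag{6}$$

Each segment is reached from its owner's true mean by a *route* of other segments from the same label set.

| Owner | Segment | Route from the true mean | Entered at |
|---|---|---|---|
| Alice | $(i,1)$ | $(m,1),\dots,(i+1,1)$ | $\theta=1$ |
| Alice | $(i,0)$ | $(m,1),\dots,(i-1,1)$ | $\theta=0$ |
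| Bob | $(i,0)$ | empty | $\theta=0$ |
| Bob | $(i,1)$ | $(i-1,0)$ | $\theta=0$ |

To verify the table, note that Alice's segment $(i,1)$ joins $W+z_i$ to $W+z_{i-1}$, and her segment $(i,0)$ starts at $W+z_{i-2}$. Bob's segment $(i,0)$ joins $W$ to $W+y_i$, and his segment $(i,1)$ starts at $W+y_{i-1}$. A segment and its route consist of at most $m\le n$ segments.

**Bad and critical moves.** A *move* of Alice is a round $t\in[m-1]$ together with a label in $I^A_t$. It is *bad* if

$$\int_0^1\big|\langle\nabla\ln A_t(\alpha_{i,\varepsilon}(\theta)),\,y_i\rangle\big|\,d\theta>\frac1n,$$

and *good* otherwise. Bob's moves are defined using $I^B_t$, $B_t$, and $\beta_{i,\varepsilon}$. There are at most $4m^2$ moves.

A bad move in round $t$ is *critical* if its owner's round-$t$ moves along its route are all good, and all moves of the other party in round $t-1$ are good. If some move is bad, then some move is critical. Indeed, take the earliest round with a bad move, and in that round a bad move with a shortest route.

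**The probability of a critical move.** Fix a move of Alice with round $t$ and label $(i,\varepsilon)$. Write $\alpha(\theta)$ and $\beta(\theta)$ for the two segments with this label. Whether the move is critical depends only on $W$, $a$, and $\omega$.

Suppose it is critical. Let $J\subseteq[0,1]$ be an interval that starts at the entry point and on which the integral above equals exactly $1/n$. For $\theta\in J$, the function $\ln A_t$ changes by at most $1$ between $\alpha^*$ and $\alpha(\theta)$. Therefore $A_t(\alpha^*)\le3A_t(\alpha(\theta))$.

If $t\ge2$, then by (6), Bob's segment with the same label and all segments on its route are good in round $t-1$. Therefore $B_{t-1}(\beta^*)\le3B_{t-1}(\beta(\theta))$. This also holds for $t=1$, since $B_0=1$. Integrating over $J$ and then enlarging $J$ to $[0,1]$ gives

$$A_t(\alpha^*)B_{t-1}(\beta^*)\le9n\int_0^1A_t(\alpha(\theta))\,B_{t-1}(\beta(\theta))\,\big|\langle\nabla\ln A_t(\alpha(\theta)),y_i\rangle\big|\,d\theta.$$

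Summing over those $\omega$ for which the move is critical,

$$\Pr[\text{critical}\mid W,a]\le9nh\sum_{j\in\text{block }i}\int_0^1\Gamma_{u_j}\big(\beta(\theta)+z_{i-2},\,\beta(\theta)\big)\,d\theta.\tag{7}$$

We now average over $W$ and $a$. Let $\mathcal E$ be the event that $W_{u_j}\le H-h$ for every $j\in[R]$. It fails with probability at most $Rh/H\le1/n$. For fixed $a$ and $\theta$, the map $W\mapsto\beta(\theta)$ is a translation, and on $\mathcal E$ its image lies in $[0,H]^U$. Since $W$ is uniform and $\Gamma\ge0$,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\Gamma_{u_j}\big(\beta(\theta)+z_{i-2},\beta(\theta)\big)\Big]\le\mathbb E\Big[\Gamma_{u_j}(W+z_{i-2},W)\Big].$$

By block independence, $u_j$ is uniform among $n^{k+1}$ links given $(W,z_{i-2})$. By (5) and Cauchy–Schwarz, the right side is at most $\sqrt{4nQ/n^{k+1}}\le2n^{-13}$. Substituting into (7) with $h=6n^7$,

$$\Pr[\mathcal E\text{ holds and the move is critical}]\le108\,k\,n^{-5}.$$

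For a move of Bob, let $\omega$ end with Bob's $t$-th message. Its probability is $A_{t-1}(\alpha)B_t(\beta)$, and we define $\Gamma_u$ with these weights and $|\partial_u\ln B_t(\beta)|$. The same calculation, using the second inclusion in (6), gives the same bound.

**Conclusion.** Since $m^2k\le R^2\le n^2$, the probability that any move is bad is at most $1/n+432n^{-3}\le2/n$.

The label $(m,1)$ belongs to $I^A_{m-1}$. Its segment joins $W+z_m$ to $W+z_{m-1}$, which are Alice's means in the two experiments. Bob's mean is the same in both. Whenever this move is good, the probability of the full transcript given $(W,a)$ in experiment $m-1$ is at least $e^{-1/n}$ times its probability in experiment $m$. The total variation distance is thus at most $2/n+(1-e^{-1/n})\le3/n$. □

## 3.3 The two experiments have different minima

Call the noise *typical* if $\|\xi\|_\infty,\|\zeta\|_\infty\le n$. By (1), $|U|=Rn^{k+1}\le e^n$. The noise is therefore typical except with probability at most $4e^{n-n^2/2}\le1/n$.

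For typical noise, no clipping occurs and $\|\eta\|_\infty\le2n+1\le3n$. By (3),

$$|D_\eta(S)|\le\nu\quad\text{for every }S.\tag{8}$$

**Lemma 6.** *For typical noise, $0\le F\le n^{10}$. Moreover, $\min F\le hb^2/4$ in experiment $m$, and $\min F\ge hb^2/2$ in experiment $m-1$.*

*Proof.* By (4) and (8),

$$hF_\ell\le F\le hF_\ell+2\nu+\nu n^2/2\le hF_\ell+h.$$

The claims follow from Lemma 2, together with $F_\ell\le G\le2n^2$ and $b^2\ge8$. □

## 3.4 Submodularity

**Lemma 7.** *The functions $f$ and $g$ are always integer-valued, submodular, and bounded in absolute value by $n^{17}$. For typical noise, $F$ is submodular.*

*Proof.* By (3) and clipping, $|D_{\hat X}|$ and $|D_{\hat Y}|$ are at most $4n^4H=24n^{13}$. Their second differences are thus at most $96n^{13}$ in absolute value. These are outweighed by the second difference $-2n^{14}$ of $-n^{14}|S|^2$. The other terms of $f$ are submodular, using Lemma 3 for $G$. Integrality and the range bound are immediate from the definitions.

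For typical noise, (8) bounds the second differences of $-D_\eta$ by $4\nu$. Those of $2\nu|S|(n-|S|)$ equal $-4\nu$. Now (4) and Lemma 3 show that $F$ is submodular. □

## 3.5 Proof of the main result

*Proof of Theorem 1.* Take $m=r+2$. Then $k\le28d$, $R\le84rd$, and $\ln(8n^k)=O(d\log n)$. Hence (1) holds if $c$ is small enough.

Suppose that a protocol as in the theorem exists. If it outputs a set, add one round in which the parties announce their values on that set. We obtain a protocol with at most $m-1$ rounds that, on each valid input, outputs a number in $[\min F,\frac32\min F]$ with probability at least $2/3$. Let it accept when this number is less than $hb^2/2$.

By Lemmas 6 and 7, typical noise produces a valid input. The acceptance probability is therefore at least $2/3-1/n$ in experiment $m$, and at most $1/3+1/n$ in experiment $m-1$. Applying Lemma 5 for each value of the shared randomness shows that these probabilities differ by at most $3/n$. This is a contradiction, since (1) makes $n>15$. □

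*Proof of Corollary 1.* To simulate a round of measurements of $F$, the parties send the corresponding measurements of $f$ and $g$. The contribution of $\lambda|S|^2$ is public. Each message has $O(n^{2d})$ bits.

To simulate a pass, Alice feeds the algorithm updates that add $f(S)+\lambda|S|^2$ to each entry, and sends the memory state. Bob feeds it the updates for $g$ and sends the state back, or the output after the last pass. Thus $p$ passes take $2p$ rounds. Theorem 1 applies in both cases. □

# 4 The Plain Sum

To remove the public term, we let each party hold entire tables of pointers. Keeping the sum submodular now costs a constant factor in scale at each layer.

## 4.1 The construction

In this section $b\ge32$ is a multiple of $8$, and $\delta=b/8$. There are $L=\lceil e^{b/16}\rceil$ sets $C_1,\dots,C_L\subseteq[b]$ of size $b/2$ with pairwise Hamming distance at least $b/4$. To obtain them, greedily choose vectors $\rho\in\{\pm1\}^{b/2}$ at pairwise distance at least $b/8$, and use the sign vectors $(\rho,-\rho)$. By Hoeffding's inequality, each choice excludes at most an $e^{-b/16}$ fraction of the vectors.

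Let $\mu_v(X)=((\delta-|X\triangle C_v|)_+)^2$. At each $X\subseteq[b]$, at most one $\mu_v$ is nonzero. For a table $\pi:[L]\to[L]$ and subsets $X,Y$ of two disjoint copies of $[b]$, define

$$\phi_\pi(X,Y)=\sum_v\mu_v(X)\,|Y\triangle C_{\pi(v)}|\;-\;4b\Big(|X|-\frac b2\Big)\big(|X|+|Y|-b\big).$$

## 4.2 The analysis of the construction

**Lemma 8.** *The function $\phi_\pi$ is integer-valued and submodular, and $|\phi_\pi|\le3b^3$. For every $v$, we have $\phi_\pi(C_v,C_{\pi(v)})=0$ and*

$$\phi_\pi(X,Y)\ge\delta^2\big(|Y\triangle C_{\pi(v)}|-448\,|X\triangle C_v|\big).$$

*Proof.* The first and second differences of $\mu_v$ are at most $2\delta$ and $2$ in absolute value. We compare the second differences of the sum over $v$ with those of the correction term.

- For two elements of the first copy, at most four indices $v$ contribute. The sum has second difference at most $8b$, and the correction has $-8b$.
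- For one element of each copy, at most two indices contribute. The sum has second difference at most $4\delta$, and the correction has $-4b$.
- For two elements of the second copy, both are zero.

This proves submodularity. The two parts are bounded by $\delta^2b$ and $2b^3$ in absolute value.

At $X=C_v$, the function equals $\delta^2|Y\triangle C_{\pi(v)}|$. Changing one element of $X$ changes the sum by at most $4\delta b$ and the correction by at most $6b^2$. The total is at most $7b^2=448\delta^2$, which gives the inequality. □

We use the following form of the pointer-chasing bound of Nisan and Wigderson [NW93] (see also [Yeh20]). Alice has a map $[L]\to[L]$ and Bob has another. Starting from $1$, they apply the maps alternately, Alice's first, for $R$ steps. A randomized protocol with at most $R-2$ alternating messages that finds the parity of the final pointer with probability $2/3$ must communicate $\Omega(L/R^2)-O(R\log L)$ bits.

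*Proof of Theorem 2.* Set $R=r+4$. Choose $b=\Theta(\log Q)$ with a constant large enough that the pointer-chasing bound exceeds $2RQ$ whenever $R\le Q$. Since $b^3=O(M^{3/4})$, a small enough $c$ ensures

$$(R+1)b\le n,\qquad4b^3\cdot512^R\le M.$$

Let $\pi_j$ be Alice's map for odd $j$ and Bob's for even $j$. Modify $\pi_R$ so that it returns $1$ when its original value is odd and $2$ otherwise. Put $v_0=1$ and $v_j=\pi_j(v_{j-1})$.

Take $R+1$ disjoint layers of size $b$, and let $S_j$ be the part of $S$ in layer $j$. Fix an element $e$ of the last layer that lies in $C_1\setminus C_2$. With $w_j=512^{R-j}$, define

$$\Phi(S)=w_0\delta^2|S_0\triangle C_1|+\sum_{j=1}^Rw_j\,\phi_{\pi_j}(S_{j-1},S_j)+\mathbf 1[e\in S].$$

Bob's function consists of the terms with even $j\ge2$, and Alice's consists of the rest. By Lemma 8, both are submodular and bounded by $M$. With $w_{R+1}=0$, the same lemma gives

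$$\Phi(S)\ge\delta^2\sum_{j=0}^R(w_j-448w_{j+1})\,|S_j\triangle C_{v_j}|.$$

Every coefficient is at least $1$. Thus $\Phi(S)\ge1$ unless $S_j=C_{v_j}$ for all $j$, in which case $\Phi(S)=\mathbf 1[v_R=1]$. The minimum of $\Phi$ is therefore the parity of the final pointer.

Given a minimizer, one more round reveals the minimum, because each party's value has at most $(R+1)b\le Q$ bits. The resulting $r+1$ simultaneous rounds can be sent as $r+2=R-2$ alternating messages, of total length at most $2RQ$. This contradicts the pointer-chasing bound. □

**Corollary 2.** *Suppose Alice and Bob each hold a matroid on the same $p$ elements. Computing the size of a largest common independent set with probability $2/3$ requires $\Omega(\log p)$ rounds, even with messages of $2^{p^{1/9}}$ bits.*

*Proof.* Let $n=\lfloor\sqrt p/2\rfloor$, and take $f,g$ as in Theorem 2 with $M=n$ and $Q=\lfloor 2^{n^{1/4}}\rfloor$. The functions

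$$\rho_1(S)=f(S)-f(\emptyset)+2n|S|,\qquad\rho_2(S)=g(N\setminus S)-g(N)+2n|S|$$

are integer polymatroid rank functions with singleton values at most $4n$. Replace each element by $4n$ copies. Call a set of copies independent for $\rho_i$ if, for every $S$, it contains at most $\rho_i(S)$ copies of elements of $S$. This defines two matroids, which we pad with loops to $p$ elements.

By the polymatroid intersection theorem [Edm70], their largest common independent set has size

$$\min_S\big(\rho_1(S)+\rho_2(N\setminus S)\big)=\min(f+g)-f(\emptyset)-g(N)+2n^2.$$

The parties exchange $f(\emptyset)$ and $g(N)$ in one more round, and Theorem 2 applies. □
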